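# Learning to cooperate in large groups: memory thresholds in the voluntary public good game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run outcome of stochastic logit learning in the well-mixed $N$-player public good game with voluntary participation, as $N\to\infty$. We use the version of the game in which a sole contributor earns more than a player who abstains. Every correlated equilibrium has a bounded expected number of contributors. We prove that learners nevertheless contribute with non-vanishing frequency once their memory passes a threshold of order $(\ln N)^2$. The threshold and the frequency are computed up to a correction that is exponentially small in the inverse intensity of choice. If the participants share a moderate start-up cost, the threshold falls to order $\ln N$ and the limiting frequency is found exactly. Beyond this threshold the mean payoff exceeds that of every correlated equilibrium. The results hold from every initial condition and for every fixed intensity of choice and batch size, including on-line learning. The memory length is assumed to diverge and to be at most $N^{1/10}$.

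## I. Introduction

Why individuals pay for a good that others enjoy for free is a basic question in biology and economics. It is hardest to answer for large groups, where a contributor recovers almost nothing of her own contribution [1]. Voluntary participation is an attractive answer because it needs no reputation, punishment or spatial structure. When defection is widespread, players withdraw, and in the small group that remains it pays to contribute again. Hauert, De Monte, Hofbauer and Sigmund derived the resulting cycles from replicator dynamics and found a conserved quantity for them [2, 3]. Such cycles have been seen in the laboratory [4], and their dependence on group size has been studied in evolving populations [5].

The subjects of an experiment do not reproduce, they learn. Bladon and Galla [6] therefore considered a fixed group in which each player keeps discounted scores for her actions and chooses by a logit rule, following [7–9]. For three to five players they computed the spectrum of small fluctuations about the deterministic fixed point. They also located numerically a bifurcation to limit cycles at weak memory loss. Q-learning in the voluntary game has since been simulated [10], and stationary cooperation levels are known for introspection dynamics in the compulsory linear game [11]. We know of no result on whether volunteering lets a large group of individual learners cooperate.

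Equilibrium reasoning suggests that it does not. Contributing pays only when there are few participants, so the equilibrium fraction of contributors is $O(1/N)$. The fraction also vanishes at the fixed point about which [6] expands, in the limit of large groups with long memory.

We show that the learning process behaves differently. In the model of [6], with a memory length that diverges but does not exceed $N^{1/10}$, the players synchronise from any initial condition. Once the memory passes a threshold of order $(\ln N)^2$, almost the whole group contributes for a positive fraction of the time. For the payoffs used in [6] this fraction rises to $5/18$. We also allow a start-up cost, shared by the participants and small enough that contributing alone is still better than abstaining. This cost is pure waste. Yet it lowers the required memory to order $\ln N$, and it lifts the mean payoff above that of every equilibrium.

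Several ideas from earlier work enter the analysis.

- Bailey and Piliouras [12] showed that discrete-time gradient learning in $2\times2$ zero-sum games gains an energy of order one per revolution. A gain of this kind, balanced against memory loss, produces our $(\ln N)^2$ law.
- Our energy function is a large-group relative of the conserved quantity of [3], with Poisson numbers of participants as in [13].
- With a start-up cost the limiting cycle is a Shapley polygon [14, 15].
- That learning cycles can outperform equilibria was shown for a three-player game in [16].

What we add is a proof that the stationary $N$-player process reduces to a planar one, and the solution of that process at large amplitude with the sampling noise retained.

Sec. II defines the model and states the results. In Sec. III we prove that the players synchronise. Sec. IV describes the motion at large amplitude. The games without and with a start-up cost are solved in Secs. V and VI, and Sec. VII gives conclusions and an outlook. Two constants are evaluated in the Appendix.

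## II. Model and definitions

### A. Public good game

Each of $N$ players contributes one unit (C), takes part without contributing (D), or abstains as a loner (L). Loners receive $\sigma>0$. The contributions are multiplied by $r$, a start-up cost $F$ is deducted, and the result is shared equally among the participants. A player who faces $k$ contributors and $d$ defectors has payoffs

$$u(C)=\frac{r(k+1)-F}{k+d+1}-1,\qquad u(D)=\frac{rk-F}{k+d+1},\qquad u(L)=\sigma. \tag{1}$$

We assume throughout that

$$\rho:=r-1-\sigma>0,\qquad 0\le F<\rho .$$

The game of [6] is the case $F=0$. As there, and unlike in [2], Eq. (1) also applies to a sole participant.

Define the probability vector $\nu=(\nu_C,\nu_D,\nu_L)=(k,d,1)/(k+d+1)$. The payoffs are affine in it:

$$u(C)-\sigma=\rho-r\nu_D-F\nu_L,\qquad u(D)-\sigma=r\nu_C-\sigma-F\nu_L. \tag{2}$$

### B. Learning dynamics

Player $i$ holds a score $q_{i,s}$ for each action $s$. She plays $s$ with probability $x_{i,s}\propto e^{\beta q_{i,s}}$, independently of the others. After each batch of $\Omega$ rounds all scores are updated:

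$$q_{i,s}(t+1)=(1-\lambda)q_{i,s}(t)+\frac1\Omega\sum_{\text{rounds of batch }t}u(s,\mathbf s_{-i}). \tag{3}$$

Here $\mathbf s_{-i}$ denotes the realised actions of the other players. The intensity of choice $\beta>0$ and the batch size $\Omega\ge1$ are fixed and finite. On-line learning is the case $\Omega=1$. The memory length is $1/\lambda$.

On any sufficiently large cube, Eq. (3) applies one of finitely many strict contractions, with Lipschitz and strictly positive probabilities. Such a chain has a unique stationary law, and time averages of continuous functions converge almost surely to their stationary means from every starting point [17, 18].

We write $f_C$ and $f_D$ for the long-run frequencies with which a player contributes and defects. They depend neither on the player nor on the initial condition. Summing Eq. (1) over the group gives the long-run mean payoff

$$\bar u=\sigma+\rho f_C-\sigma f_D+O(1/N). \tag{4}$$

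### C. Equilibrium benchmark

**Proposition 1.** *In every correlated equilibrium, and hence in every Nash equilibrium, the expected number of contributors is at most $r$ and the mean payoff is at most $\sigma+\rho r/N$. At every homogeneous fixed point of deterministic learning ($\Omega=\infty$), $x_C\le\max\{2r/N,\;e^{-\beta/(2\lambda)}\}$.*

*Proof.* Let $k$ and $n$ be the total numbers of contributors and participants. A contributor gains $1-r/n$ by switching to D. Summing the equilibrium conditions for this switch over the players gives $\mathbb Ek\le r\,\mathbb E[k/n;\,n\ge1]\le r$. The total payoff is at most $N\sigma+\rho k$.

At a homogeneous fixed point, $\lambda(q_D-q_C)=1-r\,\mathbb E\nu_L$ and $\mathbb E\nu_L\le1/(N(x_C+x_D))$. So either $x_C+x_D\le2r/N$ or $q_D-q_C\ge1/(2\lambda)$. ∎

### D. Main results

We let $N\to\infty$ with $r,\sigma,F,\beta,\Omega$ fixed, and we assume

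$$\lambda=\lambda_N\to0,\qquad \lambda\ge N^{-1/10}. \tag{5}$$

**Theorem 1 (no start-up cost).** *Let $F=0$ and assume (5). Put*

$$\lambda_c=\frac{\beta^2r\rho\sigma}{2(\ln N)^2},$$

*and suppose that $\lambda/\lambda_c\to\theta\in[0,\infty]$. There are constants $0<\kappa_-\le1\le\kappa_+<\infty$, depending only on $\beta,r,\sigma$, such that*

$$\frac\sigma r\Big(1-\sqrt{\theta/\kappa_-}\Big)_+\le\liminf f_C\le\limsup f_C\le\frac\sigma r\Big(1-\sqrt{\theta/\kappa_+}\Big)_+ . \tag{6}$$

*As $\beta\to0$, $\kappa_\pm=1+O(e^{-c/\beta})$ for some $c>0$. If $\theta<\infty$, then $\bar u\to\sigma$.*

For the values $\beta=0.1$, $r=1.8$, $\sigma=0.5$ used in [6], we have $|\kappa_\pm-1|<10^{-80}$. In effect, then, there is a continuous transition at $\lambda_c$, with $f_C=(\sigma/r)(1-\sqrt{\lambda/\lambda_c})_+$. When $\theta=0$ the limit is exactly $\sigma/r$ for every $\beta$.

**Theorem 2 (positive start-up cost).** *Let $0<F<\rho$, assume (5), and suppose that $\lambda\ln N/\beta\to\eta\in[0,\infty]$. Put $\eta_c=\min\{\sigma,\,F(r-1)/r\}$. If $\eta\ge\eta_c$, then $f_C\to0$. If $\eta<\eta_c$, then*

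$$f_C\to\frac{-\ln(1-h/\rho)}{\ln\Lambda},\qquad f_D\to\frac{\ln(1+h/\sigma)}{\ln\Lambda}, \tag{7}$$

*where*

$$h=\frac{F(r-1)}r-\eta,\qquad \Lambda=\frac{(\rho+\eta)(\sigma-\eta+F)}{(\rho+\eta-F)(\sigma-\eta)} .$$

*In this case $\lim\bar u>\sigma$.*

For example, take $r=5$, $\sigma=1$, $F=2$ and $\eta=0$. Then $f_C$ tends to about $0.35$ and $\bar u$ to about $1.61$, while no equilibrium pays more than $1+O(1/N)$.

In the proofs we write $\ell=\ln N$ and $\eta_N=\lambda\ell/\beta$. Passing to a subsequence, we may assume $\eta_N\to\eta$ in Theorem 1 as well. The process is stationary and defined for all integer times, and $\mathbb E_t$ is expectation given the play before batch $t$. The symbols $K$ and $c$ denote large and small positive constants independent of $N$, and $N$ is always large.

## III. Synchronisation of the players

### A. An outside observer

Describe player $i$ by

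$$z_i=(a_i,b_i)=\beta\,(q_{i,C}-q_{i,L},\;q_{i,D}-q_{i,L})+(\ell,\ell).$$

Her mixed strategy is proportional to $(e^{a_i},e^{b_i},N)$. We compare her with an observer who follows the rule (3) against all $N$ players but never takes part. By Eq. (2), the observer's coordinates $z=(a,b)$ obey

$$z(t+1)=z(t)+\beta V(\bar\nu_t)-\lambda z(t). \tag{8}$$

Here $\bar\nu_t$ is the batch mean of $\nu$, computed from the whole group, and

$$V(\nu)=(\tilde\rho-r\nu_D-F\nu_L,\;\;r\nu_C-\tilde\sigma-F\nu_L),\qquad \tilde\rho=\rho+\eta_N,\quad\tilde\sigma=\sigma-\eta_N .$$

Stationarity gives $|z-(\ell,\ell)|\le K/\lambda$.

From now on $k$, $d$ and $n=k+d$ are counts for the whole group in one round. Let $\delta_i=z_i-z=(A_i,B_i)$. In each update $\delta_i$ is multiplied by $1-\lambda$ and receives the batch mean of the increment

$$\frac{\beta}{n(n+1)}\times\begin{cases}\big(-rd-F,\;-r(d+1)-F\big)&\text{if $i$ contributes},\\ \big(r(k+1)-F,\;rk-F\big)&\text{if $i$ defects}.\end{cases} \tag{9}$$

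The increment is zero if $i$ abstains. Eq. (9) follows by removing $i$ from the counts in $\nu$.

In both cases the first component exceeds the second by $\beta r/(n(n+1))$. Each of the $n$ participants receives an increment of size $O(1/n)$. Hence

$$U_i:=A_i-B_i\ge0,\qquad \sum_i|\delta_i|\le K/\lambda. \tag{10}$$

Most players are therefore close to the observer, and

$$f_C=\mathbb E\frac{e^a}{N+e^a+e^b}+o(1),\qquad f_D=\mathbb E\frac{e^b}{N+e^a+e^b}+o(1). \tag{11}$$

Put $\mu=e^a+e^b$ and $\hat\mu=\min(\mu,N)$. Let $n_{-i}$ be the number of participants other than $i$. Then

$$x_{i,D}\le e^{(B_i)_+}\frac{\hat\mu}N,\qquad x_{i,C}+x_{i,D}\le e^{(A_i)_+}\frac{\hat\mu}N,\qquad \mathbb E_t\frac1{1+n_{-i}}\le\frac K{\hat\mu}. \tag{12}$$

The first two bounds follow from the logit rule and $B_i\le A_i$. For the third, Eq. (10) shows that at least $N/2$ other players have $|\delta_j|\le1$. Each of them participates with probability at least $c\hat\mu/N$. Finally, a binomial variable $X$ satisfies $\mathbb E[1/(1+X)]\le1/\mathbb EX$.

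### B. No player keeps a special role

Eq. (10) is not enough to close the dynamics. When almost everyone abstains, one exceptional player who participates regularly would change the payoffs of all the others by an amount of order one. The next lemma excludes such players.

**Lemma 1.** $\Pr(\max_iA_i>\ell/2)=O(N^{-1/5})$.

*Proof.* We first show that new exceptional players hardly ever appear. By Eq. (9), both components of the increment of $\delta_i$ in batch $t$ are at most the batch mean of $\beta r\,\mathbf 1\{i\text{ defects}\}/n$. Let $X_{i,t}$ equal this mean when $B_i(t)\le\ell/2$, and zero otherwise. Then $0\le X_{i,t}\le\beta r$, and Eq. (12) gives $\mathbb E_tX_{i,t}\le KN^{-1/2}$. Define

$$S_i(t)=\sum_{t'<t}(1-\lambda)^{t-1-t'}X_{i,t'} .$$

Take $\vartheta=\ell/(4\beta r)$. For $0\le y\le1$, convexity gives $\mathbb E_te^{\vartheta yX_{i,t}}\le1+KyN^{-1/4}$. Therefore $\mathbb Ee^{\vartheta S_i(t)}\le\exp(KN^{-1/4}/\lambda)\le2$, and

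$$\Pr(S_i(t)>\ell/8)\le2e^{-\ell^2/(32\beta r)}.$$

Let $\mathcal G$ be the event that $S_i(t)\le\ell/8$ for all $i$ and all $0\le t\le N$. It has probability at least $1-1/N$.

Put $\tau=\lceil\ell/\lambda\rceil$, so that $(1-\lambda)^\tau\le1/N$. Suppose that $\mathcal G$ holds and that $B_i(t_0)\le\ell/4$ for some $t_0\ge0$. Induction gives $B_i(t)\le\ell/4+S_i(t)\le\ell/2$ for $t_0\le t\le N$. Consequently

$$A_i(t)\le\frac K{\lambda N}+S_i(t)\le\frac\ell2\qquad(t_0+\tau\le t\le N). \tag{13}$$

We now show that existing exceptional players disappear. Consider the shrinking sets

$$\mathcal P_t=\{i:\ B_i(t')>\ell/4\text{ for all }0\le t'\le t\}.$$

By Eq. (10), $|\mathcal P_0|<I$ for a deterministic integer $I=O(1/\lambda)$. Note that $(2I+1)\tau\le N$. Divide $[0,2I\tau]$ into $I$ blocks of length $2\tau$. If $\mathcal P_{2I\tau}$ is non-empty, then $\mathcal P_t$ is constant and non-empty on some block. On $\mathcal G$, Eq. (13) then shows that every non-member has $A_j\le\ell/2$ throughout the second half of that block.

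Fix such a second half $[t_1,t_1+\tau]$, and put $\mathcal P=\mathcal P_{t_1}$. Let $E_t$ be the event that, at all times $t'\in[t_1,t]$, we have $\mathcal P_{t'}=\mathcal P\neq\emptyset$ and $A_j(t')\le\ell/2$ for all $j\notin\mathcal P$. We follow

$$\Sigma_t=\sum_{i\in\mathcal P}B_i(t).$$

Let $k_{\mathcal P}$ and $d_{\mathcal P}$ count the contributors and defectors in $\mathcal P$. Since $F\ge0$, the second components of the increments (9), summed over $\mathcal P$, are at most

$$\beta r\,\frac{d_{\mathcal P}k-k_{\mathcal P}d}{n(n+1)} .$$

Pairs of players inside $\mathcal P$ cancel in the numerator.

Condition also on the set of participants in the round. Each participant $i$ then contributes independently, with probability $y_i=1/(1+e^{b-a-U_i})$. A participating pair $i\in\mathcal P$, $j\notin\mathcal P$ adds to the expected numerator

$$(1-y_i)y_j-y_i(1-y_j)=y_j-y_i\le U_j/4,$$

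where we used $U_i,U_j\ge0$. There are at most $n$ choices of $i$. On $E_t$ the expected summed increment is therefore at most

$$K\sum_{j\notin\mathcal P}U_j\,\mathbb E_t\frac{\mathbf 1\{j\text{ participates}\}}{1+n_{-j}}\le\frac{K}{\lambda\sqrt N},$$

by Eqs. (10) and (12).

On $E_t$ we have $\Sigma_t>\ell/4$. The summed increment is bounded, so $\Sigma_{t+1}\ge0$ there. Since $E_{t+1}\subset E_t$,

$$\mathbb E[\Sigma_{t+1};E_{t+1}]\le(1-\lambda)\,\mathbb E[\Sigma_t;E_t]+\frac K{\lambda\sqrt N}.$$

Iterating $\tau$ times from $\Sigma_{t_1}\le K/\lambda$ gives $\Pr(E_{t_1+\tau})\le K\lambda^{-2}N^{-1/2}$.

Now sum over the $I$ blocks. Outside an event of probability $O(\lambda^{-3}N^{-1/2})=O(N^{-1/5})$, the event $\mathcal G$ holds and $\mathcal P_{2I\tau}$ is empty. Eq. (13) then gives $\max_iA_i\le\ell/2$ at time $(2I+1)\tau$. Stationarity completes the proof. ∎

### C. Reduction to a planar process

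Given $z$, let $\hat\nu$ be the mean of $\Omega$ independent copies of $\nu$, in which $k$ and $d$ are independent Poisson variables with means $e^a$ and $e^b$.

**Lemma 2.** *Conditionally on the past, $\bar\nu_t$ can be coupled to the variable $\hat\nu$ belonging to $z(t)$, in such a way that $\mathbb E|\bar\nu_t-\hat\nu|=O(N^{-1/6})$.*

*Proof.* It suffices to treat one round, and by Lemma 1 we may assume $\max_iA_i\le\ell/2$.

Replace the players' mixed strategies by the observer's, one at a time. For player $i$ the two strategies differ in total variation by at most $K|\delta_i|e^{(A_i)_+}\hat\mu/N$. For $|\delta_i|\le1$ this follows from the logit rule, and otherwise from Eq. (12). Changing her action changes $\nu$ by $O(1/(1+n_{-i}))$. The last bound in Eq. (12) remains valid during the replacements. By Eq. (10), the total expected change is $O(\lambda^{-1}N^{-1/2})$.

The number of participants is now binomial with parameters $N$ and $\mu/(N+\mu)$. Each participant contributes with probability $e^a/\mu$, as in the Poisson model. If $\mu\le N^{1/3}$, the binomial and Poisson laws differ in total variation by at most $2\mu^2/N\le2N^{-1/3}$. If $\mu>N^{1/3}$, then in both models

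$$\mathbb E\big|\nu-(e^a,e^b,0)/\mu\big|\le K\,\mathbb E(1+n)^{-1/2}\le KN^{-1/6}.\qquad∎$$

Define the generator of the planar Poisson process by

$$\mathcal Lg(z)=\mathbb E\,g(z+\Delta)-g(z),\qquad\Delta=\beta V(\hat\nu)-\lambda z .$$

If $\eta<\infty$, the observer stays in a disc $|z|\le K/\lambda$, which we may take to be invariant under these steps. All estimates below refer to this disc, on which $|\Delta|\le K$. Stationarity and Lemma 2 give, for every Lipschitz function $g$ on the disc,

$$|\mathbb E\,\mathcal Lg(z)|\le KN^{-1/6}\,\mathrm{Lip}(g). \tag{14}$$

By Eq. (5), the right-hand side tends to zero whenever $\mathrm{Lip}(g)=O(1/\lambda)$.

## IV. Motion at large amplitude

### A. Sectors and switching rays

The mean $P(z)=\mathbb E\hat\nu$ has components

$$P_L=\frac{1-e^{-\mu}}\mu,\qquad(P_C,P_D)=\frac{(e^a,e^b)}\mu(1-P_L).$$

It derives from a potential. Define $G$ by $G(-\infty)=0$ and $G'(\ln\mu)=1-P_L$. Then

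$$(P_C,P_D)=\nabla\Phi,\qquad\Phi(z)=G\big(\ln(e^a+e^b)\big).$$

We have $G'>0$ and $G''(\ln\mu)=[1-(1+\mu)e^{-\mu}]/\mu>0$. It follows that the Hessian of $\Phi$ is positive definite. With $(\zeta_C,\zeta_D,\zeta_L)=(a,b,0)$, the explicit formulas also give

$$P_s(z)\le e^{\zeta_s-\max(a,b,0)}. \tag{15}$$

Divide the plane into three open sectors C, D and L, according to which $\zeta_s$ is largest. They are separated by rays $\Gamma_j$. Each ray has a normal coordinate $w_j$ and a profile $\varphi_j$:

| $j$ | ray $\Gamma_j$ | sectors $s\to s'$ | $w_j$ | $\varphi_j(w)$ |
|---|---|---|---|---|
| 1 | $a=0>b$ | L → C | $a$ | $G(w)$ |
| 2 | $a=b>0$ | C → D | $b-a$ | $\ln(1+e^w)$ |
| 3 | $b=0>a$ | D → L | $-b$ | $w+G(-w)$ |

Each $\varphi_j'$ increases from $0$ to $1$, and $0<\varphi_j''(w)\le Ke^{-|w|}$. The $w_j$-components of $V(\nu)$ are, in order,

$$\tilde\rho-r\nu_D-F\nu_L,\qquad1-r\nu_L,\qquad\tilde\sigma-r\nu_C+F\nu_L. \tag{16}$$

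At the three vertices of the simplex, $V$ takes the values

$$V_C=(\tilde\rho,\,1+\tilde\rho),\qquad V_D=(-1-\tilde\sigma,\,-\tilde\sigma),\qquad V_L=(\tilde\rho-F,\,-\tilde\sigma-F).$$

In statements about limiting processes, $\eta_N$ is replaced by $\eta$.

### B. Deterministic limit

**Lemma 3.** *Let $\eta<\infty$. Let $R\to\infty$ be a scale such that $\lambda R/\beta\to\omega<\infty$ and $z/R$ is tight. Along subsequences, the linearly interpolated process $z(Rt/\beta)/R$ converges in law to a stationary Lipschitz process $Z(t)=(Z_a,Z_b)$. Inside sector $s$,*

$$\dot Z=V_s-\omega Z. \tag{17}$$

*The process crosses $\Gamma_1$ and $\Gamma_2$ instantly, in the direction of increasing $w_j$. If $\eta<\sigma$, the same holds for $\Gamma_3$.*

*Proof.* The steps of $z$ are bounded, so the rescaled paths are uniformly Lipschitz. Their laws are therefore tight, and every limit is stationary.

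Replace $\bar\nu_t$ by $P(z(t))$ in Eq. (8). By Lemma 2, the error is a bounded martingale difference plus a term of mean size $O(N^{-1/6})$. Summed over $O(R)$ steps, these errors are $o(R)$ in probability.

By Eq. (15), a limit path thus satisfies $\dot Z=V(\nu)-\omega Z$ almost everywhere, where $\nu$ is supported on the largest entries of $(Z_a,Z_b,0)$. This gives Eq. (17). In a neighbourhood of any point of the rays named, Eq. (16) bounds $\dot w_j$ below by a positive constant. ∎

If $\ell/R\to y<\infty$, then Eq. (11) gives, along the same subsequence,

$$\Pr\{Z_a>\max(Z_b,y)\}\le\liminf f_C\le\limsup f_C\le\Pr\{Z_a\ge\max(Z_b,y)\}. \tag{18}$$

The same holds for $f_D$ with $a$ and $b$ exchanged. Thus the group contributes when the cycle is in sector C and above the level $a=\ln N$.

### C. Short memory

We first show that $f_C\to0$ whenever $\eta\ge\sigma$, as both theorems require.

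Suppose that $\sigma\le\eta<\infty$. Take $R=\beta/\lambda$, so that $\omega=1$ and $y=\eta>0$. In sector C we have $\dot Z_a=\tilde\rho-Z_a$ and $\dot w_2=1-w_2$. A path in this sector therefore reaches $\Gamma_2$ in finite time and crosses it. Afterwards the equations $\dot Z_b=\eta-\sigma-Z_b$ and $\dot w_2=1-w_2$ keep it in sector D forever.

Every path thus spends a finite total time in sector C or on $\Gamma_2$. By stationarity this set has probability zero, and Eq. (18) gives $f_C\to0$.

If $\eta=\infty$, then $a,b\ge\ell-K/\lambda\to\infty$. Lemma 2 gives $\mathbb E\bar\nu_L\to0$. By Eqs. (8) and (16), $\lambda(b-a)/\beta$ is a weighted average of past values of $1-r\bar\nu_L$. It therefore tends to $1$ in probability, and Eq. (11) gives $f_C\to0$.

From here on we assume $\eta<\sigma$.

### D. Energy

The map $V$ vanishes at the strictly positive probability vector

$$p=(p_C,p_D,p_L)=\frac1r\Big(\tilde\sigma+\frac Fr,\;\tilde\rho-\frac Fr,\;1\Big).$$

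Define the energy and its piecewise linear version by

$$H=\Phi-p_Ca-p_Db,\qquad H_0=\max(a,b,0)-p_Ca-p_Db .$$

Then $c|z|\le H_0\le K|z|$. By Eq. (15), both $H$ and $z\cdot\nabla H$ equal $H_0+O(1)$.

With $\xi=P-p$ we have $\nabla H=(\xi_C,\xi_D)$ and $V(P)=(-r\xi_D-F\xi_L,\;r\xi_C-F\xi_L)$. Their scalar product is $F\xi_L^2$. Therefore

$$\mathcal LH=\beta F(P_L-1/r)^2+Q-\lambda H+O(\lambda), \tag{19}$$

where

$$Q(z)=\mathbb E\big[\Phi(z+\Delta)-\Phi(z)-\nabla\Phi(z)\cdot\Delta\big]\ge0 .$$

The term $Q$ is the energy gained because adaptation proceeds in finite steps.

A *wedge* about $\Gamma_j$ will mean a closed angular region that contains $\Gamma_j$ in its interior and is disjoint from the other two rays. On such a wedge, Eq. (15) shows that the strategy not adjacent to $\Gamma_j$ has $P_s=O(e^{-c|z|})$. It follows that

$$\nabla\Phi=\text{const}+\nabla\big[\varphi_j(w_j)\big]+O(e^{-c|z|}). \tag{20}$$

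For $j=2$ this is immediate from the formula for $P$. For $j=1$ it follows from

$$0\le G'(a)-P_C=\mathbb E\frac{kd}{(1+k)(1+k+d)}\le P_D,$$

and $j=3$ is symmetric. These estimates hold on every wedge, so they also hold within bounded distance of a given wedge.

Let $\Gamma$ be the union of the three rays and the origin.

**Lemma 4.** *For every $K_0$ there is $c>0$ such that $Q(z)\ge c$ whenever $\mathrm{dist}(z,\Gamma)\le K_0$.*

*Proof.* First let $|z|$ be large, so that $z$ is near one ray $\Gamma_j$ and $w_j$ is bounded. By Eq. (16), the step in $w_j$ exceeds a positive constant with probability at least $1/2$. The claim follows from Eq. (20) and $\varphi_j''>0$.

On a bounded set, $\Phi$ is uniformly convex. Consider a batch with no participants, and a batch with a single defector and no contributor in each round. Both have probability bounded below. Their steps differ by at least a fixed positive amount, so one of the two steps is bounded away from zero. ∎

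## V. The game without a start-up cost

Let $F=0$. The flow (17) with $\omega=0$ then conserves $H_0$. The orbit $H_0=1$ is the triangle with vertices $(0,-1/p_D)$, $(r,r)$ and $(-1/p_C,0)$. The velocities $V_s$ show that its side in sector $s$ takes time $p_sT$, where

$$T=\frac1{rp_Cp_Dp_L}. \tag{21}$$

This flow does not select an amplitude. The amplitude is set by the gain $Q$ and the loss $\lambda H$ in Eq. (19), which we now balance.

### A. Energy gained at a crossing

By Eq. (16), the step in the normal coordinate on a wedge about $\Gamma_j$ is

$$\Delta w_j=s_j-\lambda w_j+\text{error},\qquad(s_1,s_2,s_3)=\beta(\tilde\rho,1,\tilde\sigma). \tag{22}$$

The error is bounded and has mean size $O(e^{-c|z|})$. The sampling noise is of order one near $\Gamma_1$ and $\Gamma_3$, but it acts along these rays and not across them.

The gain in one step, and the gain over a whole crossing, are

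$$\psi_j(w)=\varphi_j(w+s_j)-\varphi_j(w)-s_j\varphi_j'(w),\qquad m_j(w)=\sum_{i\in\mathbb Z}\psi_j(w+is_j).$$

The function $m_j$ is smooth, positive and $s_j$-periodic. Let $m_j^+$ and $m_j^-$ be its maximum and minimum, and put

$$\kappa_\pm=\frac2{\beta r}\sum_jm_j^\pm,\qquad J_\pm=\kappa_\pm\beta^2r^2p_Cp_Dp_L. \tag{23}$$

These quantities are continuous in $\eta_N$. The constants in Theorem 1 are the values of $\kappa_\pm$ at $\eta_N=0$.

### B. A corrected energy

We add to $H^2$ a correction that spreads the gains evenly over the cycle, in the manner of perturbed test functions [19]. For a sufficiently small $c_0>0$, define

$$M(z)=e^{-c_0\,\mathrm{dist}(z,\Gamma)},\qquad\mathcal E(z)=M(z)+\lambda(1+|z|).$$

Note that $\mathcal E$ is bounded. For any function $g$, write $\Delta g=g(z+\Delta)-g(z)$.

**Lemma 5.** *There are functions $W_\pm=H^2+O(1+|z|)$, with gradients $O(1+|z|)$, such that*

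$$\mathcal LW_+\le J_+-2\lambda H^2+K\mathcal E,\qquad\mathcal LW_-\ge J_--2\lambda H^2-K\mathcal E. \tag{24}$$

*For each $z$, the steps of these functions satisfy*

$$\mathbb E(\Delta W_\pm)^2\le K+K(1+|z|^2)\,\mathcal E. \tag{25}$$

*Proof.* Fix a sign, and write $J=J_\pm$.

*Step 1: the drift of $H^2$.* By Eq. (15), in sector $s$ the variable $\hat\nu$ is within mean distance $O(M)$ of the vertex $s$. For the same reason $Q=O(M)$. Since $\nabla H\cdot V(P)=0$, it follows that $\mathbb E|\Delta H|=O(\mathcal E)$. The step $\Delta H$ is bounded, so also $\mathbb E(\Delta H)^2=O(\mathcal E)$.

On a wedge about $\Gamma_j$, Eqs. (20) and (22) give $Q=\psi_j(w_j)+O(e^{-c|z|}+\lambda)$. Here the term $\lambda w_j$ contributes only $O(\lambda|w_j|e^{-|w_j|})$. From Eq. (19) we obtain

$$\mathcal L(H^2)=2H\psi_j(w_j)-2\lambda H^2+O(\mathcal E). \tag{26}$$

*Step 2: the correction.* On the triangle $H_0=1$, consider a function that grows at rate $J/\beta$ along the flow and drops by $2m_j^\pm$ at the vertex on $\Gamma_j$. It returns to its starting value after one turn, because $JT/\beta=2\sum_jm_j^\pm$ by Eqs. (21) and (23). It is affine on each side, so it extends to three linear functions $Y_s$ with

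$$Y_s(\beta V_s)=J,\qquad Y_{s'}-Y_s=-2m_j^\pm H_0\ \text{ on }\Gamma_j .$$

We smooth the jumps as follows. Let $\chi$ be smooth and non-decreasing, equal to $0$ for $w\le0$ and to $1$ for $w\ge1$. Define

$$\gamma_j(w)=\sum_{i\ge1}\psi_j(w-is_j)+\big(m_j^\pm-m_j(w)\big)\chi(w).$$

Both $\gamma_j(w)-m_j^\pm\mathbf 1\{w>0\}$ and $\gamma_j'(w)$ are $O(e^{-|w|})$. Moreover,

$$\gamma_j(w+s_j)-\gamma_j(w)-\psi_j(w)=\big(m_j^\pm-m_j(w)\big)\big(\chi(w+s_j)-\chi(w)\big). \tag{27}$$

The right-hand side is non-negative for the upper sign and non-positive for the lower sign.

Put

$$\Psi_j=(Y_{s'}-Y_s)/m_j^\pm,\qquad Y^{(j)}=Y_s+\Psi_j\,\gamma_j(w_j).$$

Where wedges about two different rays overlap, the two corresponding functions $Y^{(j)}$ differ by $O(e^{-c|z|})$. Join the three functions with a smooth angular partition of unity, cut off near the origin. This gives a smooth function $Y$ that equals $Y^{(j)}+O(e^{-c|z|})$ on every wedge about $\Gamma_j$. Both $Y$ and its gradient are $O(1+|z|)$. Set $W_\pm=H^2+Y$.

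*Step 3: the drift of $Y$.* Writing $w=w_j$, we have

$$\Delta Y^{(j)}=Y_s(\Delta)+\Psi_j(\Delta)\,\gamma_j(w+\Delta w)+\Psi_j(z)\big[\gamma_j(w+\Delta w)-\gamma_j(w)\big]. \tag{28}$$

The first two terms are bounded. Up to $O(\mathcal E)$, their combined mean is $Y_s(\beta V_s)$ when $w\le0$ and $Y_{s'}(\beta V_{s'})$ when $w>0$. Both values equal $J$.

In the last term, $\Psi_j(z)=-2H+O(1+|w|)$ and the bracket is $O(e^{-|w|})$. With Eq. (22) this gives

$$\mathcal LY=J-2H\big[\gamma_j(w+s_j)-\gamma_j(w)\big]+O(\mathcal E).$$

Add Eq. (26) and use Eq. (27). This proves Eq. (24) for large $|z|$, where $H>0$. On a bounded set Eq. (24) is trivial, because $M\ge c$ there. Eq. (25) follows from $\mathbb E(\Delta H)^2=O(\mathcal E)$ and Eq. (28). ∎

### C. Proof of Theorem 1

The functions $W_\pm$ have Lipschitz constants $O(1/\lambda)$. Eq. (14) for $W_+$, together with Eq. (24), gives $\lambda\,\mathbb EH^2=O(1)$. Hence $\sqrt\lambda\,z$ is tight and $\lambda\,\mathbb E|z|\to0$.

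If $\theta=\infty$, then $\lambda^{-1/2}=o(\ell)$, and Eq. (11) gives $f_C\to0$. Assume from now on that $\theta<\infty$, so that $\eta=0$.

Eqs. (14) and (19) give $\mathbb EQ\to0$. By Lemma 4, $\mathrm{dist}(z,\Gamma)\to\infty$ in probability. Therefore $\mathbb E\,\mathcal E\to0$.

Let $g\ge0$ be a smooth function on $\mathbb R$ with compact support. Apply Eq. (14) to $\lambda^{-1}\int_0^{\lambda W_\pm}g$, whose Lipschitz constant is $O(1/\lambda)$. Its drift is $g(\lambda W_\pm)\,\mathcal LW_\pm$ plus a Taylor remainder.

Since $\lambda\Delta W_\pm$ is bounded, the remainder vanishes unless $\lambda|z|^2\le K$. In that region it is $O(\lambda+\mathcal E)$, by Eq. (25). Its expectation therefore tends to zero.

Let $X$ be a subsequential limit in law of $\lambda H^2$. Since $\lambda W_\pm-\lambda H^2\to0$ in probability, Eq. (24) yields

$$\mathbb E\big[g(X)(J_+-2X)\big]\ge0,\qquad\mathbb E\big[g(X)(J_--2X)\big]\le0 .$$

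As $g$ is arbitrary,

$$J_-\le2X\le J_+\quad\text{almost surely}. \tag{29}$$

Now use Lemma 3 with

$$R=\beta\sqrt{\frac{r\rho\sigma}{2\lambda}} .$$

Then $\omega=0$ and $\ell/R\to\sqrt\theta$. In the limit, $p=(\sigma,\rho,1)/r$ and $J_\pm=\kappa_\pm\beta^2\rho\sigma/r$. By Eq. (29), the limiting process moves on a triangle whose vertex on $\Gamma_2$ is $(\alpha,\alpha)$, with

$$\alpha=rH_0(Z)\in\big[\sqrt{\kappa_-},\sqrt{\kappa_+}\big].$$

Given $\alpha$, stationarity makes the phase on this triangle uniform. The side in sector C takes a fraction $\sigma/r$ of the period, and on it $Z_a$ rises linearly from $0$ to $\alpha$. The side in sector D takes a fraction $\rho/r$, and on it $Z_b$ falls linearly from $\alpha$ to $0$. Eq. (18) gives, along the subsequence,

$$(f_C,f_D)\to\frac{(\sigma,\rho)}r\;\mathbb E\big(1-\sqrt\theta/\alpha\big)_+ .$$

This proves Eq. (6), and Eq. (4) gives $\bar u\to\sigma$. The remaining statements about $\kappa_\pm$ are proved in the Appendix. ∎

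In the original time units, the period of the limiting cycle is $\alpha\sqrt{r^3/(2\rho\sigma\lambda)}$ updates.

## VI. The game with a start-up cost

We now prove Theorem 2 for $\eta<\sigma$. Apply Lemma 3 with $R=\beta/\lambda$, so that $\omega=1$ and $\ell/R\to\eta$.

### A. The origin carries no probability

Far from $\Gamma$, the value of $P_L$ is close to $0$ or $1$, so $(P_L-1/r)^2\ge c$. Near $\Gamma$, Lemma 4 applies. Since $F>0$, Eq. (19) gives

$$\mathcal LH\ge c-\lambda H-K\lambda\quad\text{everywhere}.$$

Let $0\le g\le1$ be smooth, equal to $1$ on $(-\infty,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. The function $R\int_0^{H/R}g$ has a bounded Lipschitz constant, and its drift is $g(H/R)\,\mathcal LH+O(1/R)$. Eq. (14) gives

$$c\,\mathbb E\,g(H/R)\le2\beta\varepsilon+o(1).$$

Letting $N\to\infty$ and then $\varepsilon\to0$ shows that $\Pr(Z(0)=0)=0$.

### B. The limit cycle

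By Eq. (17), a path that starts away from the origin meets the rays $\Gamma_1,\Gamma_2,\Gamma_3$ in cyclic order. Let successive crossing points be

$$(0,-v),\qquad(\alpha,\alpha),\qquad(-w,0),\qquad(0,-v'),$$

and let $t_C,t_D,t_L$ be the times between them. Solving the linear equation in each sector gives

$$\alpha=\frac{\tilde\rho v}{1+v},\qquad w=\frac\alpha{\tilde\sigma+\alpha},\qquad v'=\frac{(\tilde\sigma+F)w}{\tilde\rho-F+w},$$

$$e^{t_C}=\frac{\tilde\rho v}\alpha,\qquad e^{t_D}=\frac\alpha{\tilde\sigma w},\qquad e^{t_L}=\frac{(\tilde\sigma+F)w}{(\tilde\rho-F)v'} .$$

Using $\tilde\rho+\tilde\sigma+1=r$, we find that the next crossing $(\alpha',\alpha')$ of $\Gamma_2$ satisfies

$$\frac1{\alpha'}=\frac1{\Lambda\alpha}+\frac r{\tilde\rho(\tilde\sigma+F)} .$$

Since $\Lambda>1$, this is a contraction in the variable $1/\alpha$. Its fixed point is

$$\alpha_*=\frac{F(r-1)}r .$$

Every path that starts away from the origin therefore converges to one periodic orbit. Multiplying the three exponentials, with $v'=v$, shows that its period is $\ln\Lambda$. The stationary process $Z$ lies on this orbit and has uniform phase. In particular, the limit does not depend on the subsequence.

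### C. Frequencies and payoff

The largest value of $Z_a$ on the orbit is $\alpha_*$, attained at a single point. If $\eta\ge\alpha_*$, Eq. (18) gives $f_C\to0$.

Suppose instead that $h=\alpha_*-\eta>0$. In sector C, $Z_a$ rises from $\eta$ to $\alpha_*$ in time

$$\ln\frac{\tilde\rho-\eta}{\tilde\rho-\alpha_*}=-\ln(1-h/\rho).$$

In sector D, $Z_b$ falls from $\alpha_*$ to $\eta$ in time

$$\ln\frac{\alpha_*+\tilde\sigma}{\eta+\tilde\sigma}=\ln(1+h/\sigma).$$

Dividing by the period proves Eq. (7). Finally,

$$-\rho\ln(1-h/\rho)>h>\sigma\ln(1+h/\sigma),$$

so Eq. (4) gives $\lim\bar u>\sigma$. Together with Sec. IV C, this proves Theorem 2. ∎

## VII. Conclusion and outlook

In the version of the game studied here, voluntary participation sustains cooperation among individual learners in arbitrarily large groups. The group size enters only through $\ln N$, which is the distance in scaled scores between a handful of participants and the whole group. Contribution becomes widespread when the learning cycle spans this distance.

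Without a start-up cost the cycle has amplitude of order $\beta/\sqrt\lambda$. The gains from the contributing phase are then cancelled exactly by the losses from the defecting phase. With a start-up cost the amplitude is of order $\beta/\lambda$, and the gains are larger than the losses.

The analysis also clarifies the role of noise. Sampling noise does not average out in a large group, because twice in each cycle the payoffs of all players depend on a few participants. It acts along the switching rays, however, so Eqs. (6) and (7) do not involve the batch size. In the game of [6] it is the finite step of adaptation that sets the amplitude.

Several questions remain open.

- We determine the threshold in Theorem 1 only to within the factors $\kappa_\pm$. They could be replaced by $1$ if the phases at which the rays are crossed were shown to be uniformly distributed.
- We have not optimised the exponent in $\lambda\ge N^{-1/10}$. For much longer memories the players might take on different roles.
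- The proofs do not cover a shared subsidy ($F<0$), or the convention of [2] in which a sole participant receives $\sigma$.
- On a network, different players see different first contributors, and the argument of Sec. III no longer applies. It would be interesting to know which networks keep the group synchronised.

## Appendix: The constants $\kappa_\pm$

Let $\{x\}\in[0,s_j)$ be the remainder of $x$ modulo $s_j$. Taylor's formula with integral remainder gives

$$m_j(w)=\int\varphi_j''(x)\,\big(s_j-\{x-w\}\big)\,dx .$$

Since $\int\varphi_j''=1$, the mean of $m_j$ over a period is $s_j/2$. As $s_1+s_2+s_3=\beta r$, it follows that $\kappa_-\le1\le\kappa_+$.

The Fourier series of the sawtooth function gives

$$\Big|m_j(w)-\frac{s_j}2\Big|\le\sum_{n\ge1}\frac{s_j}{\pi n}\,\Big|\widehat{\varphi_j''}\Big(\frac{2\pi n}{s_j}\Big)\Big|.$$

For the logistic profile, $|\widehat{\varphi_2''}(\xi)|=\pi\xi/\sinh\pi\xi$. For the other two profiles, substitute $\mu=e^w$ and integrate by parts:

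$$\int e^{i\xi w}G''(w)\,dw=\frac1{1-i\xi}\int_0^\infty\mu^{i\xi}e^{-\mu}\,d\mu .$$

The last integral is Euler's gamma function at $1+i\xi$. Hence

$$|\widehat{\varphi_1''}(\xi)|^2=|\widehat{\varphi_3''}(\xi)|^2=\frac{\pi\xi}{(1+\xi^2)\sinh\pi\xi}.$$

Each $s_j$ is proportional to $\beta$, so $\kappa_\pm=1+O(e^{-c/\beta})$.

For the parameters of [6], $(s_1,s_2,s_3)=(0.03,\,0.1,\,0.05)$. The largest Fourier coefficient is the one with $j=2$ and $n=1$, which equals $20\pi^2/\sinh(20\pi^2)<10^{-83}$. The higher coefficients decay geometrically, so $|\kappa_\pm-1|<10^{-80}$.
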